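# Nearly sharp bounds on the cost of deflation in block-GMRES with random right hand sides

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much block-GMRES can slow down when columns are removed from the right hand side, as happens when converged Schur vectors are deflated in inexact subspace iteration. Suppose that, with a fixed positive probability, block-GMRES with $p$ complex Gaussian columns reaches the relative tolerance $e^{-L}$ in $k$ iterations for a matrix of order $n$ and condition number $\kappa$. Assume that $L$ exceeds a constant multiple of $\log(2n\kappa)$. We show that GMRES then reaches this tolerance for every single right hand side in $O(pk\log(2p)+k^2\log(2\kappa)/L)$ iterations. No assumption is made on normality or on the spectrum, and the quadratic term does not depend on $p$. Examples with $\kappa\le200$ show that a multiple of $pk+k^2/L$ iterations can be necessary for every $p\ge2$. For bounded $\kappa$, the worst case is thus determined up to a logarithmic factor in the first term, and up to a constant factor if $p$ is fixed. Halving a fixed block size already suffices to produce the quadratic term.

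*Keywords:* Block-GMRES; Deflation; Inexact subspace iteration; Ideal GMRES; Random right hand sides

## 1. Introduction

Each outer iteration of inexact subspace iteration for $Av=\lambda Bv$ requires the iterative solution of a block linear system. Xue and Elman [17] reduce the cost of these solves in several ways, one of which is to remove the columns that belong to converged Schur vectors. In all their experiments this raises the number of block iterations slightly and lowers the number of matrix–vector products. They add a rule of thumb [17, Section 5]: a system that takes 10 iterations with 8 columns usually takes between 10 and 20 with 4 columns. In this paper, we study how far a rule of this kind can be proved and how badly it can fail.

One half of the rule is immediate, since additional columns enlarge the search space; see [14] for the convergence theory of block-GMRES. The other half is true for exact termination. If $p$ systems are solved exactly in $k$ block iterations, the search space is an invariant subspace of dimension at most $pk$, and GMRES solves any one of them in at most $pk$ steps. This argument gives nothing for a positive tolerance. The treatment of partially converged blocks is studied in [13] and stagnation in [15]. It is shown in [9] that any admissible block convergence curve is attained by a suitable matrix and right hand side. These results concern right hand sides that may be specially related to the matrix. To describe what *usually* happens, we take them to be Gaussian.

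For Gaussian starting blocks, the dependence on the block size is well understood in low-rank approximation, where the Krylov spaces are generated by a positive semidefinite matrix. There the bounds on the number of products are the same for small and large blocks, up to logarithmic factors [10,4]. For linear systems, [5] gives worst-case lower bounds for all algorithms based on matrix–vector products. Ref. [3] shows that transpose-free algorithms cannot essentially beat polynomial iteration on the class of normal matrices with spectrum in a given set. These are statements about classes of matrices. We know of no published bound that controls GMRES by block-GMRES for an individual nonnormal matrix at a positive tolerance.

Let $e^{-L}$ be the tolerance, and let $k$ be the iteration count with $p$ Gaussian columns. Our results are as follows.

1. *An additive upper bound.* If $L$ is at least a constant multiple of $\log(2n\kappa)$, a single column needs $O(pk\log(2p)+k^2\log(2\kappa)/L)$ iterations (Theorem 3.1).
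2. *A quadratic lower bound.* Fix $q$ and let $C\log k\le L\le k/C$, where $C$ is a large constant. There is a bidiagonal matrix with $\kappa\le200$ for which $2q$ columns need at most $k$ iterations, while $q$ columns need a multiple of $k^2/L$ (Theorem 4.1).
3. *A critical block size.* For $p\ge2$, bounded $\kappa$ and small enough tolerances, passing from $p$ columns to one multiplies the number of products by $1+k/(pL)$ in the worst case, up to a factor $O(\log 2p)$ (Corollary 4.3).

The ratio $k/L$ is the average number of block iterations needed to reduce the residual by the factor $e$. Thus a large penalty for deflation is possible only if the block size is small compared with this number.

The additive form of the upper bound is the main point. A block Krylov space can absorb about $pk$ outlying eigenvalues, and removing one outlier with a scalar polynomial can cost about $k/L$ iterations. Counting outliers, in the spirit of [1], would therefore suggest the product $pk^2/L$. We show that for random columns these two worst cases cannot be multiplied. Our proof uses a determinant to cancel the poles of the resolvent, an idea from the analysis of Krylov methods under low-rank perturbations [7]; see also [2]. The new ingredients are a pointwise bound on the entries of this determinant and a multiplier that suppresses it where it is large.

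The paper is organized as follows. Section 2 fixes the notation and collects three lemmas. Section 3 proves the upper bound, and Section 4 gives the examples. In Section 5 we relate the examples to the two-phase strategy of [17]. Section 6 lists what remains open.

## 2. Block-GMRES and preliminary results

In this section, we describe block-GMRES in terms of polynomials and prepare the tools for the upper bound. Arithmetic is exact and there are no restarts.

### 2.1. Notation

Let $G\in\mathbb C^{n\times n}$ be the nonsingular (preconditioned) system matrix, and let $\kappa=\|G\|\|G^{-1}\|$. We solve $GY=Z$ with $Z=[b_1,\dots,b_p]$ and a zero starting vector. For a vector polynomial $\varphi=(\varphi_1,\dots,\varphi_p)^T$, write
$$\varphi\circ Z=\sum_{l=1}^p\varphi_l(G)b_l .$$
The $i$th residual $r_i$ after $k$ iterations of block-GMRES minimizes $\|\varphi\circ Z\|$ subject to $\deg\varphi\le k$ and $\varphi(0)=e_i$. We denote by $k_p(\tau)$ the first iteration at which $\|[r_1,\dots,r_p]\|_F\le\tau\|Z\|_F$, and we always write
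$$L=\log(1/\tau).$$
A matrix is called *Gaussian* if its entries are independent standard complex normal variables.

The ideal GMRES quantity [6] is
$$\psi_N(G)=\min\{\|\chi(G)\|:\ \deg\chi\le N,\ \chi(0)=1\}.$$
If $\psi_N(G)\le\tau$, then block-GMRES reaches the tolerance $\tau$ within $N$ iterations for every right hand side and every block size.

In Sections 2 and 3, all implied constants are absolute. We let $d\varsigma=(1+|z|^2)^{-2}\,d\,\mathrm{area}(z)$, a finite measure on $\mathbb C$.

### 2.2. Three lemmas

The first lemma states that a rational function of Gaussian variables is rarely much smaller than its gradient. The rotation argument in its proof is taken from Kane [8].

**Lemma 2.1.** *Let $h$ be a quotient of two complex polynomials of degree at most $d\ge1$ in a real standard normal vector $X$. Then*
$$\mathbb E\big(\|\nabla h(X)\|/|h(X)|\big)^{1/2}=O(d),$$
*where the quotient is read as zero if $h\equiv0$.*

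**Proof.** Logarithmic derivatives are additive and the square root is subadditive, so we may assume that $h$ is a nonzero polynomial. Let $X'$ be an independent copy of $X$, and put $w(\theta)=h(X\cos\theta+X'\sin\theta)$. Then $e^{id\theta}w(\theta)$ is a polynomial in $e^{i\theta}$ with at most $2d$ roots $\zeta_j$, so that
$$|w'/w|^{1/2}\le d^{1/2}+\sum_j|e^{i\theta}-\zeta_j|^{-1/2}.$$
The mean of the right side over $\theta$ is $O(d)$. For each $\theta$, the pair $(w,w')$ has the distribution of $(h(X),X'\cdot\nabla h(X))$. Finally, $\mathbb E|X'\cdot v|^{1/2}\ge c\|v\|^{1/2}$ for every complex vector $v$, with an absolute $c>0$. □

The next lemma turns an averaged comparison of two polynomials into a comparison on every connected set that is not too small.

**Lemma 2.2.** *Let $\nu\ge\max\{2,k\}$. Let $g\not\equiv0$ be a scalar polynomial and $W$ a matrix polynomial, both of degree at most $2k$, such that*
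$$\int_{\mathbb C}\big(\|W(z)\|/|g(z)|\big)^{1/2}d\varsigma(z)\le\nu. \tag{2.1}$$
*If $S\subset\{|z|\le\varrho\}$ is compact and connected, $\varrho\ge1$, and $\operatorname{diam}S\ge\nu^{-3}$, then*
$$\max_S\|W\|\le(\nu\varrho)^{O(1)}\max_S|g|.$$

**Proof.** By a theorem of Pommerenke [11], every polynomial $h$ of degree at most $d$ satisfies
$$\max_S|h'|\le\frac{e\,d^2}{2\operatorname{cap}S}\max_S|h|$$
on a compact connected set $S$. Moreover, $\operatorname{cap}S\ge\operatorname{diam}S/4$ [12, Section 5.3]. For $d=2k$, the factor on the right is thus at most $\nu^{10}$. Iterating this bound in Taylor's formula gives
$$|h(z')-h(z)|\le\tfrac13\max_S|h|\qquad(z\in S,\ |z'-z|\le\nu^{-10}/4).$$

Choose $z\in S$ and unit vectors $x,y$ with $|x^*W(z)y|=\max_S\|W\|$. Apply the last inequality to $x^*Wy$ and to $g$. On the disk of radius $\nu^{-10}/4$ about $z$, we obtain $\|W\|/|g|\ge\frac12\max_S\|W\|/\max_S|g|$. This disk has $\varsigma$-measure at least $(\nu\varrho)^{-O(1)}$, so the claim follows from (2.1). □

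The third lemma allows us to normalize a residual polynomial at a point near the origin.

**Lemma 2.3.** *Let $\|G^{-1}\|\le\kappa$, $\deg\chi\le N$ and $\chi(z_0)\ne0$. Then*
$$\psi_N(G)\le e^{2N\kappa|z_0|}\,\|\chi(G)\|/|\chi(z_0)|.$$

**Proof.** Write $\chi(z)/\chi(z_0)=\prod_\theta(z-\theta)/(z_0-\theta)$. If $|\theta|\ge1/(2\kappa)$, replace the factor by $1-z/\theta$. This multiplies the value at $G$ by the scalar $1-z_0/\theta$. If $|\theta|<1/(2\kappa)$, delete the factor. This multiplies the value at $G$ by $(z_0-\theta)(G-\theta I)^{-1}$. Each of these multipliers has norm at most $1+2\kappa|z_0|$, and the new polynomial equals 1 at the origin. □

## 3. Convergence analysis after deflation

We now show that convergence of block-GMRES for a Gaussian block forces the existence of a good scalar polynomial.

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $G\in\mathbb C^{n\times n}$ be nonsingular, let $Z\in\mathbb C^{n\times p}$ be Gaussian, and let $k\ge1$, $0<\eta\le1/2$ and $0<\tau\le(n\kappa/\eta)^{-C}$. Put $\beta=k\log(2\kappa)/L$. If $k_p(\tau)\le k$ with probability greater than $\eta$, then $\psi_N(G)\le\tau$ for some*
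$$N\le C\Big(pk\log\big(2+\min\{p,\beta\}\big)+k\beta\Big). \tag{3.1}$$

The theorem follows from Lemma 3.2 and Proposition 3.3 below. Scaling $G$ changes neither $k_p(\tau)$ nor $\psi_N(G)$, so we assume $\|G\|=1$. Since $\psi_n(G)=0$, we may also assume $k,p\le n$.

### 3.1. Differentiating the residual polynomial

**Lemma 3.2.** *Under the assumptions of Theorem 3.1, with $C$ large enough, there exist a matrix $Z\in\mathbb C^{n\times p}$, a number $\nu\ge\max\{2,k,p,\kappa,\|Z\|\}$, a scalar polynomial $g$, and a $p\times n$ matrix polynomial $W(z)=\sum_{j=0}^kW_jz^j$ such that (2.1) holds and*

(a) *$g(z)=\alpha z^{2k}+(\text{terms of degree at most }k)$, with $|\alpha|\ge1/\nu$;*

(b) *$|g(0)|\ge e^{L/2}\ge\nu$;*

(c) *$g(G)=\sum_{j=0}^kG^jZW_j+E$, with $\|E\|\le1/2$.*

**Proof.** Among the vectors $G^jb_l$ with $1\le j\le k$ and $1\le l\le p$, fix a largest subset that is linearly independent for some $Z$. For almost every $Z$, this subset is a basis of the span of all of them. Solving the normal equations in this basis by Cramer's rule gives the first block-GMRES residual in the form
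$$r=\varphi\circ Z,\qquad\deg\varphi\le k,\qquad\varphi(0)=e_1. \tag{3.2}$$
Each entry $r^{(i)}$ of $r$, and each value $\varphi_l(z)$ for fixed $z$, is a quotient of polynomials of degree at most $3kp$ in the real and imaginary parts of $Z$.

Let $\partial_{al}$ be the Wirtinger derivative with respect to the entry $Z_{al}$. Differentiating (3.2) gives
$$\varphi_l(G)e_a=-(\partial_{al}\varphi)\circ Z+\partial_{al}r. \tag{3.3}$$
Take independent standard complex normal variables $\xi_0,\dots,\xi_p$, independent of $Z$, and define
$$\tilde g=\sum_{l=1}^p\xi_l\varphi_l+\tau\xi_0z^{2k},\qquad
\tilde W(z)e_a=-\sum_{l=1}^p\xi_l\,\partial_{al}\varphi(z),\qquad
\tilde Ee_a=\sum_{l=1}^p\xi_l\,\partial_{al}r+\tau\xi_0G^{2k}e_a .$$
By (3.3), these quantities satisfy the identity in (c).

Fix $z$. Given $Z$, the number $\tilde g(z)$ is complex normal with variance at least $\|\varphi(z)\|^2$. Also,
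$$\|\tilde W(z)\|\le O(1)\,\|\xi\|\,\|\varphi(z)\|\max_l\frac{\|\nabla\varphi_l(z)\|}{|\varphi_l(z)|}.$$
A standard complex normal variable has a finite inverse first moment. The Cauchy–Schwarz inequality in $\xi$, followed by Lemma 2.1, therefore gives
$$\mathbb E\big(\|\tilde W(z)\|/|\tilde g(z)|\big)^{1/2}\le(2kp)^{O(1)}$$
uniformly in $z$.

Put $\omega=n\kappa/\eta$. By Fubini's theorem, Markov's inequality and Lemma 2.1, with probability at least $1-\eta$ all of the numbers
$$\|Z\|_F,\quad\|\xi\|,\quad|\xi_0|^{-1},\quad|\xi_1|^{-1},\quad
\max_i\frac{\|\nabla r^{(i)}\|}{|r^{(i)}|},\quad
\int\Big(\frac{\|\tilde W\|}{|\tilde g|}\Big)^{1/2}d\varsigma$$
are at most $\omega^{O(1)}$. Choose an outcome for which this holds and $k_p(\tau)\le k$.

Then $\|r\|\le\tau\|Z\|_F$, and hence $\|\tilde E\|\le\tau\omega^{c}/2$ for an absolute constant $c$. Divide $\tilde g$, $\tilde W$ and $\tilde E$ by $\tau\omega^c$. This leaves the integral unchanged, and it gives $\alpha=\xi_0\omega^{-c}$ and $g(0)=\xi_1\omega^{-c}/\tau$. All the assertions follow by taking $\nu$ to be a large enough fixed power of $\omega$, and then $C$ large enough. □

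Statement (c) says that $g(G)$ is close to a matrix of rank at most $p(k+1)$. The additional information that we draw from randomness is (2.1): at most points $z$, the coefficient $W(z)$ is not much larger than $g(z)$.

### 3.2. Construction of a scalar polynomial

The rest of the argument is deterministic.

**Proposition 3.3.** *Let $\|G\|=1$, and let $Z,\nu,g,W$ have the properties listed in Lemma 3.2. Then $\psi_N(G)\le e^{-L}$ for some $N$ satisfying (3.1).*

**Proof.** *Step 1: a base point and crude bounds.* Let $z_0$ maximize $|g(z)|e^{-16k\kappa|z|}$ on the disk $|z|\le1/(2\kappa)$. Put
$$L_0=\log|g(z_0)|,\qquad\Lambda=L_0+k\log(2\kappa).$$
By (b),
$$L_0\ge L/2+16k\kappa|z_0|,\qquad L_0\ge\log\nu,\qquad\Lambda/L_0\le1+2\beta. \tag{3.4}$$
The choice of $z_0$ also gives
$$|g(z)|\le e^{L_0+16k\kappa|z-z_0|}\quad\text{and}\quad|g(z)|\le e^{L_0+8k}\qquad(|z|\le1/(2\kappa)). \tag{3.5}$$

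Since $\deg g=2k$, it follows that $|g|\le e^{O(\Lambda)}$ on the unit disk. By Lemma 2.2, the same is true of $\|W\|$. Hence all coefficients of $g$ and $W$ are bounded by $e^{O(\Lambda)}$. By (a), the set $\{|g|\le e^\Lambda\}$ lies in a disk $|z|\le\varrho$ with $\varrho\ge1$ and
$$\log\varrho=O(\Lambda/k)=O(L_0).$$

On this disk, $g$, $g'$ and $W$ are bounded by $e^{O(\Lambda)}$. Two points of the disk at which the values of $|g|$ differ by at least 1 are therefore at distance at least $e^{-O(\Lambda)}$. A lemniscate $\{|g|=T\}$ with $T\le e^\Lambda$ meets every line in at most $4k$ points, so its length is $O(k\varrho)$ by Crofton's formula. These two facts bound all the Cauchy integrals below, with a loss of $e^{O(\Lambda)}$.

*Step 2: a $p\times p$ determinant that cancels the poles of the resolvent.* Let $g_j$ be the coefficients of $g$, put $W_j=0$ for $j>k$, and define the matrix polynomial
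$$D(z)=\sum_{j=1}^{2k}\ \sum_{i=0}^{j-1}z^{j-1-i}G^i\,(g_jI-ZW_j).$$
It is bounded by $e^{O(\Lambda)}$ for $|z|\le\varrho$. By (c),
$$(zI-G)D(z)=g(z)I-E-ZW(z). \tag{3.6}$$

On the set $\{|g|\ge1\}$, the function $Q(z)=(g(z)I-E)^{-1}$ is analytic and $\|Q\|\le2$. Let $\mathcal R=(zI-G)^{-1}$ and $R_0=(G-z_0I)^{-1}$, so that $\|R_0\|\le2\kappa$. Define
$$F(z)=I_p-(z-z_0)W(z)Q(z)R_0Z,\qquad f=\det F.$$
Then $f(z_0)=1$, and $f$ is bounded at infinity because $\deg g=2k$.

From (3.6) we have $\mathcal R=\mathcal RZWQ+DQ$. Substituting this in the identity $\mathcal RZ=(z-z_0)\mathcal RR_0Z-R_0Z$ gives
$$\mathcal RZF=\big((z-z_0)DQ-I\big)R_0Z .$$
Consequently
$$f\mathcal R=\big((z-z_0)DQ-I\big)R_0Z\,\operatorname{adj}(F)\,WQ+fDQ .$$
Thus $f\mathcal R$ extends analytically to $\{|g|\ge1\}$. On the lemniscate $\Sigma=\{|g|=1\}$ we have
$$|f|+\|f\mathcal R\|\le e^{O(\Lambda)}\max\{1,\|F\|\}^p. \tag{3.7}$$
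The factor $e^{O(\Lambda)}$ is not raised to the power $p$. It remains to deal with the parts of $\Sigma$ on which $F$ is large.

*Step 3: a multiplier.* Put
$$\ell_0=\max\{2L_0+20,\ \Lambda/p\},\qquad\ell_i=2^i\ell_0,$$
and let $I\ge0$ be the least integer with $\ell_I\ge\Lambda$. Then
$$I\le1+\log_2\min\{p,1+2\beta\}. \tag{3.8}$$
For $0\le i<I$, let $O_i$ be the component of $\{|g|<e^{\ell_i}\}$ that contains $z_0$. Put $O_I=\mathbb C$.

By (3.5), each $O_i$ contains the convex set $\{|z|\le1/(2\kappa),\ |z-z_0|\le1/(k\kappa)\}$, whose diameter is at least $1/(2k\kappa)\ge\nu^{-3}$. For $i<I$, Lemma 2.2 applied to $\overline{O_i}$ gives $\|W\|\le e^{O(\ell_i)}$ on $O_i$. For $i=I$, the same bound holds on $\Sigma$ by Step 1. Hence there is an absolute constant $c_1\ge1$ with
$$\max\{1,\|F\|\}\le e^{c_1\ell_i}\quad\text{on }\Sigma\cap O_i,\qquad0\le i\le I. \tag{3.9}$$

Let $a\ge1$ be an integer. For $i<I$, we use Hermite's interpolation formula on a lemniscate [16] and set
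$$w_i(z)=\frac1{2\pi\mathrm i}\int_{\partial O_i}\frac{g(\zeta)^a-g(z)^a}{g(\zeta)^a(\zeta-z)}\,d\zeta .$$
This is a polynomial of degree less than $2ka$. Let $\mathbf 1_{O_i}$ be the indicator function of $O_i$. If $|g(z)|\le e^{\ell_i/2}$, then
$$|w_i(z)-\mathbf 1_{O_i}(z)|
=\Big|\frac1{2\pi}\int_{\partial O_i}\frac{g(z)^a}{g(\zeta)^a}\,\frac{d\zeta}{\zeta-z}\Big|
\le e^{-a\ell_i/2+O(\Lambda)}.$$
Since $\Lambda\le p\ell_i$, we can take $a=c_2p$, with an absolute integer $c_2$, so that the right side is at most $e^{-2c_1p\ell_i}$. This estimate applies at $z_0$ and on all of $\Sigma$.

Let $w=\prod_{i<I}w_i$. Then $|w(z_0)|\ge1/2$, and every subproduct has modulus at most 2 on $\Sigma$. Given $z\in\Sigma$, let $i$ be the least index with $z\in O_i$. If $i\ge1$, then $z\notin O_{i-1}$, and so
$$|w(z)|\le2e^{-2c_1p\ell_{i-1}}=2e^{-c_1p\ell_i}.$$
Together with (3.9), this shows that in all cases
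$$|w|\max\{1,\|F\|\}^p\le2e^{c_1p\ell_0}=e^{O(pL_0+\Lambda)}\qquad\text{on }\Sigma. \tag{3.10}$$

*Step 4: the polynomial.* Let
$$m=\big\lceil c_3\big(p(1+I)+\Lambda/L_0\big)\big\rceil,$$
where $c_3\ge\max\{4,c_2\}$ is an absolute constant to be chosen. The function $\Phi=g^mwf$ is analytic on $\{|g|\ge1\}$. Let $\chi$ be the polynomial part of its Laurent expansion at infinity. Then $\deg\chi\le2km+2kaI\le4km$.

Orient $\Sigma$ as the boundary of $\{|g|<1\}$. Both $\Phi-\chi$ and $\mathcal R$ are $O(1/z)$ at infinity, so the integral of their product over a large circle vanishes. Since $\Phi\mathcal R$ is analytic outside $\Sigma$, we obtain
$$\chi(G)=\frac1{2\pi\mathrm i}\int_\Sigma\Phi\,\mathcal R\,dz,\qquad
\chi(z_0)=\Phi(z_0)-\frac1{2\pi\mathrm i}\int_\Sigma\frac{\Phi(\zeta)}{z_0-\zeta}\,d\zeta .$$
By (3.7) and (3.10), both integrals are bounded by $e^{O(pL_0+\Lambda)}$, independently of $m$. On the other hand, $|\Phi(z_0)|\ge\frac12e^{mL_0}$. For $c_3$ large enough, it follows that
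$$\|\chi(G)\|/|\chi(z_0)|\le e^{-mL_0/2}.$$

Lemma 2.3 and (3.4) now give
$$\psi_{4km}(G)\le e^{8km\kappa|z_0|-mL_0/2}\le e^{-mL/4}\le e^{-L}.$$
By (3.4) and (3.8), $N=4km$ satisfies (3.1). □

This completes the proof of Theorem 3.1.

**Remark 3.1.** Without the multiplier $w$, the crude bound $\|F\|\le e^{O(\Lambda)}$ would require $m$ to be of order $p\Lambda/L_0$. This would give the product $pk\beta$ in place of the sum in (3.1).

**Remark 3.2.** If $L\ge k\log(2\kappa)$, the bound is $O(pk)$. The estimate for exact termination therefore persists, up to a constant factor, when block-GMRES gains a factor $2\kappa$ per iteration on average and the tolerance is as small as Theorem 3.1 requires.

## 4. Examples in which deflation is expensive

In this section, we show that terms of order $k^2/L$ and $pk$ are both necessary in (3.1).

### 4.1. A bidiagonal matrix

**Theorem 4.1.** *Let $q\ge1$ and $0<\eta<1$. There are constants $c,C>0$, depending only on $q$ and $\eta$, with the following property. If $k\ge2$ and $C\log k\le L\le k/C$, there is a bidiagonal matrix $G$ of order $n\le k^3$ with $\kappa\le200$ such that, for any $p\ge2q$ and Gaussian $Z\in\mathbb C^{n\times p}$, with probability at least $1-\eta$:*

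(a) *after $k$ iterations of block-GMRES with all $p$ columns, $\|r_i\|\le\tau\|b_i\|$ for every $i$;*

(b) *block-GMRES with the first $q$ columns needs more than $ck^2/L$ iterations to reach the tolerance $\tau$.*

The matrix has three parts. A normal part with eigenvalues on an almost closed circle makes it expensive to place roots inside the circle. Two nonnormal parts impose conditions at the point 3, outside the circle, where roots are cheap. With $2q$ columns, both sets of conditions can be met at that point. With $q$ columns they cannot, and the excess is passed on to a point inside the circle.

We first describe the arc and the matrix, and then prove the two statements. In this subsection and the next, $C$ and $c$ denote positive constants that depend only on $q$ and $\eta$.

*The arc.* For $0<\gamma\le1/64$, put $a=\sqrt{1-\gamma}$ and $\mathcal A=\{e^{\mathrm it}:\cos^2(t/2)\le a^2\}$. Consider the equation
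$$u^2-(1+z)u+a^2z=0,\qquad\text{that is,}\qquad(u-1)(u-z)=\gamma z. \tag{4.1}$$
Its roots have equal modulus exactly when $z\in\mathcal A$, and that modulus is $a$. Let $u(z)$ be a root of largest modulus, let $\tilde u(z)$ be the other root, and put $v=u/a$. Off the arc, $v$ is analytic, $|v|>1$, and $v\sim z/a$ at infinity. The maximum principle gives the Bernstein–Walsh inequality
$$\|\varphi(z)\|\le|v(z)|^N\max_{\mathcal A}\|\varphi\|\qquad(\deg\varphi\le N). \tag{4.2}$$

From (4.1) we have $z=v(av-1)/(v-a)$ and $v/(v-a)=(u-z)/\gamma$. Since $|v-a|^2-|av-1|^2=\gamma(|v|^2-1)$, it follows that
$$1-|z|^2=(|v|^2-1)\big(|u-z|^2/\gamma-1\big).$$
For $|z|<1$, this forces $|u-z|>\sqrt\gamma$, and then $|u-1|<\sqrt\gamma\le1/8$ by (4.1). If also $|z-1|\ge1/2$, then $|u-z|\ge3/8$. We conclude that
$$|v|^2\le1+8\gamma(1-|z|^2)\qquad(|z|\le1,\ |z-1|\ge1/2). \tag{4.3}$$

Put
$$\lambda=0.98\,e^{\mathrm i\pi/4},\qquad x=100(z-\lambda),\qquad y=(z-3)/2.9 .$$
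For $s\ge1$, the function $h=u^s+\tilde u^s$ is a polynomial of degree at most $s$ with $h(0)=1$. On the disk $|x|\le1$ we have $1-|z|^2\le1/16$, so (4.3) gives $|u|^2\le1-\gamma/2$. Hence
$$|h|\le2e^{-\gamma s/4}\qquad\text{on }\mathcal A\cup\{|x|\le1\}. \tag{4.4}$$

We also need the domain $\Omega=\{|z|<1,\ \operatorname{Re}z>1/3\}$, which contains $\lambda$, and the chord $\Gamma=\{|z|\le1,\ \operatorname{Re}z=1/2\}$. Note that $|z-3|\le\sqrt8$ on $\overline\Omega$. Let $\mathfrak g$ be the Green function of $\Omega$ with pole at $\lambda$. It is positive in $\Omega$, and by Hopf's lemma its normal derivative does not vanish at the ends of $\Gamma$. Thus there is an absolute constant $c_0\in(0,1]$ with
$$\mathfrak g(z)\ge c_0(1-|z|^2)\qquad(z\in\Gamma). \tag{4.5}$$

*The matrix.* Let $C_1$ and $C_2$ be positive integers, to be fixed in this order. Put
$$s=\Big\lfloor\frac k{(C_2+2)C_1}\Big\rfloor,\qquad K=C_1s,\qquad\gamma=\frac{8L}s,\qquad N=\Big\lfloor\frac{c_0s}{4\gamma}\Big\rfloor .$$
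If the constant $C$ in the theorem is large enough, then $\gamma\le1/64$ and $ck^2/L\le N\le k^2$. The bound in (4.4) equals $2\tau^2$.

The matrix $G$ is the direct sum of $G_0$, $q$ copies of $J_1$, and $q$ copies of $J_2$, defined as follows.

- $J_1$ represents multiplication by $z$ modulo $y^K$ in the basis $1,y,\dots,y^{K-1}$.
- $J_2$ represents multiplication by $z$ modulo $x^sy^K$ in the basis $1,x,\dots,x^{s-1},x^s,x^sy,\dots,x^sy^{K-1}$.
- $G_0$ is diagonal. Its eigenvalues are a set of $Nm_1+1$ Fekete points of $\mathcal A$, each repeated $qm_2$ times. Here $m_1=\lceil\log_2(N+1)\rceil$, and $m_2=O(\log k)$ is chosen below.

Both $J_1$ and $J_2$ are lower bidiagonal. In each column, the diagonal and subdiagonal entries are either $(3,\,2.9)$ or $(\lambda,\,0.01)$. Thus $\|G\|\le5.9$, and a Neumann series gives $\|G^{-1}\|\le30/0.98$. It follows that $\kappa\le200$. Also $n=O(k^2\log^2k)$, so $n\le k^3$ when $C$ is large.

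The Lagrange polynomials for Fekete points are bounded by 1 on $\mathcal A$. Applying this to the $m_1$th power of a scalar polynomial, and using $(Nm_1+1)^{1/m_1}\le4$, we obtain
$$\max_{\mathcal A}\|\varphi\|\le4\max_{\zeta\in\sigma(G_0)}\|\varphi(\zeta)\|\qquad(\deg\varphi\le N). \tag{4.6}$$
The vector case follows from the scalar case by taking inner products with unit vectors.

The rows of $Z$ that belong to the copies of $J_1$ and $J_2$ are the coefficients of two matrix polynomials with $q$ rows,
$$U=\sum_{j<K}U_jy^j,\qquad V=\sum_{j<s}V_jx^j+x^s\sum_{j<K}V_{s+j}y^j .$$
The corresponding parts of $\varphi\circ Z$ are the coefficients, in the bases above, of
$$U\varphi\bmod y^K\qquad\text{and}\qquad V\varphi\bmod x^sy^K. \tag{4.7}$$

### 4.2. Proof of Theorem 4.1

*A favorable event.* Write $U^{[j]}$, $V^{[j]}$ and $Z^{[j]}$ for the first $j$ columns of $U$, $V$ and $Z$, and define the $2q\times2q$ matrix function
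$$M=\begin{bmatrix}U^{[2q]}\\x^{-s}V^{[2q]}\end{bmatrix}.$$
We claim that there are constants $C_0$ and $\delta\in(0,0.005]$, depending only on $q$ and $\eta$, such that the following hold with probability at least $1-\eta$.

1. $\|U^{[q]}\|\le C_0$ and $\|V^{[q]}\|\le C_0\,600^s$ on the disk $\Delta=\{|z-3|\le2.85\}$.
2. $\|M^{-1}\|\le C_0$ for $|z-3|\le\delta$, and $\|(V^{[q]})^{-1}\|\le C_0$ for $|z-\lambda|\le\delta$.
3. $|\det U^{[q]}|\ge1/C_0$ on $\Gamma$.
4. For each eigenvalue of $G_0$, the corresponding $qm_2\times q$ block of $Z^{[q]}$ has smallest singular value at least $1/(2q)$.
5. $\|Z^{[2q]}\|_F\le C_0\sqrt n$.

To see this, note that the random variable
$$\sum_{j<K}\big(\|U_j^{[2q]}\|+\|V_{s+j}^{[2q]}\|\big)0.99^j+\sum_{j<s}\|V_j^{[2q]}\|\,(2^{-j}+2^{j-s})$$
has an expectation bounded in terms of $q$ alone. When it is bounded, property 1 holds, since $|x|\le600$ on $\Delta$. Moreover, $U^{[q]}$ is then bounded for $|y|\le0.99$, $M$ is bounded for $|z-3|\le1$, and $V^{[q]}$ is bounded for $|x|\le1/2$. Cauchy's estimate bounds their derivatives on smaller disks.

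The smallest singular value of a $d\times d$ Gaussian matrix is at most $t$ with probability at most $d^2t^2$. This follows by considering the distance of each column from the span of the others. The matrices $M(3)$, $V^{[q]}(\lambda)$ and $U^{[q]}(z)$ are Gaussian matrices whose rows have been scaled by factors at least 1. Property 2 now follows from the derivative bounds.

For property 3, take a net of $O(1/t)$ points on $\Gamma$. The smallest singular value of $U^{[q]}$ exceeds $t$ at all of them, except with probability $O(t)$. The derivative bound extends this estimate, with $t/2$ in place of $t$, to all of $\Gamma$.

For a given eigenvalue, property 4 fails with probability at most $4^{-m_2}$, because the block consists of $m_2$ independent square blocks. A suitable $m_2=O(\log k)$ therefore suffices. Property 5 is Markov's inequality. The constants $C_0$ and $\delta$ do not depend on $C_1$ or $C_2$. We assume properties 1–5 from now on.

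*Proof of (b).* Here $U$, $V$ and $Z$ are restricted to their first $q$ columns. Let $\deg\varphi\le N$ and $\epsilon=\|\varphi\circ Z\|$. We will show that
$$\|\varphi(0)\|\le C\epsilon. \tag{4.8}$$
By property 4, (4.6) and (4.2),
$$\|\varphi\|\le C\epsilon|v|^N\quad\text{in }\mathbb C. \tag{4.9}$$

Let $\rho_1$ and $\rho_2$ be the two remainders in (4.7). Their coefficient vectors have norm at most $\epsilon$, so on $\Delta$ we have $\|\rho_1\|\le C\epsilon$ and $\|\rho_2\|\le C\,600^s\epsilon$. Put
$$d=\det U,\qquad\rho=\operatorname{adj}(U)\rho_1,\qquad b=V\rho-d\rho_2 .$$
Then $d\varphi\equiv\rho$ modulo $y^K$. Since $V\varphi\equiv\rho_2$ modulo $y^K$ as well, $b$ has a zero of order $K$ at the center of $\Delta$. Property 1 and the Schwarz lemma give
$$\|b\|\le C\,600^s\big(\sqrt8/2.85\big)^K\epsilon\qquad\text{on }\overline\Omega. \tag{4.10}$$

Next, $V\varphi\equiv\rho_2$ modulo $x^s$, and therefore $V(d\varphi-\rho)\equiv-b$ modulo $x^s$. Let $t$ be the Taylor polynomial of $V^{-1}b$ at $\lambda$ of degree $s-1$. By property 2 and Cauchy's estimate,
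$$\|t\|\le Cs(2/\delta)^s\max_{\overline\Omega}\|b\|\qquad\text{for }|z|\le1 .$$
In view of (4.10), we can fix $C_1$ so that the right side is at most $C\epsilon$ for all $s$.

The polynomial $d\varphi-\rho+t$ has a zero of order $s$ at $\lambda$. By (4.9), its quotient by $v^N$ is analytic in $\Omega$ and bounded there by $C\epsilon$. The Schwarz lemma for $\Omega$ gives
$$\|d\varphi-\rho+t\|\le C\epsilon\exp\big(N\log|v|-s\,\mathfrak g\big).$$
On $\Gamma$, (4.3) and (4.5) show that the exponent is at most $(4\gamma N-c_0s)(1-|z|^2)\le0$. By property 3, it follows that $\|\varphi\|\le C\epsilon$ on $\Gamma$.

By (4.9), the same bound holds on $\mathcal A$. The boundary of $\{|z|<1,\ \operatorname{Re}z<1/2\}$ lies in $\Gamma\cup\mathcal A$, so (4.8) follows from the maximum principle.

Thus every residual after $N$ iterations has norm at least $c$. By property 5, the relative residual is at least $c/\sqrt n\ge ck^{-3/2}$. This exceeds $\tau$ when the constant $C$ in the theorem is large.

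*Proof of (a).* Now $U$ and $V$ have all $p$ columns. Fix $i\le p$, and let $\rho=hVe_i\bmod x^s$. The coefficients of $\rho$ are obtained by applying $h(\lambda I+0.01S)$ to $q$ subvectors of $b_i$, where $S$ is the nilpotent shift of order $s$. By von Neumann's inequality and (4.4), the coefficient vector has norm at most $2\tau^2\|b_i\|$.

Put $\mu=C_2K$ and
$$H=z^{-\mu}x^{-s}M^{-1}\begin{bmatrix}-hUe_i\\x^{-s}(\rho-hVe_i)\end{bmatrix}.$$
Let $w$ be the Taylor polynomial of $H$ at 3 of degree $K-1$, extended by zeros to a vector of length $p$. Define
$$\varphi=he_i+z^\mu x^sw .$$
Then $\varphi(0)=e_i$ and $\deg\varphi\le\mu+s+K\le k$.

By construction, $U\varphi\equiv0$ and $V\varphi\equiv\rho$ modulo $y^K$. The second term of $\varphi$ is divisible by $x^s$, so $V\varphi\equiv\rho$ modulo $x^s$ as well. The two remainders in (4.7) are therefore $0$ and $\rho$.

It remains to bound the part of the residual that belongs to $G_0$. For $|z-3|\le\delta$ we have $|z|\ge2$, $|x|\ge2$, $|y|\le1/2$ and $|h|\le2\cdot7^s$. On this disk, $Ue_i$, $x^{-s}Ve_i$ and $x^{-s}\rho$ are bounded by $C\|b_i\|$, by the Cauchy–Schwarz inequality. Property 2 gives $\|H\|\le C\,7^s2^{-\mu}\|b_i\|$. By Cauchy's estimate,
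$$\|z^\mu x^sw\|\le200^s\,K(4/\delta)^K\,C\,7^s\,2^{-\mu}\|b_i\|\le C^K2^{-C_2K}\|b_i\|\qquad(|z|\le1).$$

Since $\log k\le L\le K$, we can fix $C_2$ so that the right side is at most $\tau^2\|b_i\|/(C_0\sqrt n)$. By (4.4) and property 5, the part of $\varphi\circ Z$ that belongs to $G_0$ then has norm at most $3\tau^2\|b_i\|$. Altogether,
$$\|r_i\|\le\|\varphi\circ Z\|\le5\tau^2\|b_i\|\le\tau\|b_i\|.\qquad\square$$

### 4.3. The worst case for a single column

The term $pk$ is accounted for by the familiar example of a cyclic shift.

**Proposition 4.2.** *Let $G$ be the cyclic shift of order $n=pk$, and let $\tau<1/(8\sqrt n)$. For Gaussian right hand sides, $k_p(\tau)\le k$ almost surely, while $k_1(\tau)=pk$ with probability at least $3/4$.*

**Proof.** The matrix $[GZ,\dots,G^kZ]$ is nonsingular for $Z=[e_1,e_{k+1},\dots,e_{(p-1)k+1}]$, and hence for almost every $Z$. This proves the first statement.

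For the second, work in an orthonormal eigenbasis, where the right hand side $b$ has independent Gaussian entries $b^{(j)}$. The vector $y$ with entries $1/\overline{b^{(j)}}$ satisfies $y^*b=n$ and $y^*G^lb=0$ for $1\le l<n$. The residual after $n-1$ iterations therefore has norm at least $n/\|y\|\ge\sqrt n\min_j|b^{(j)}|$. With probability at least $3/4$, we have $\min_j|b^{(j)}|^2\ge1/(8n)$ and $\|b\|^2\le8n$. The relative residual is then at least $1/(8\sqrt n)$. □

To combine the results, consider all matrices with $\kappa\le200$ and order at most $(pk)^3$ for which $k_p(\tau)\le k$ with probability at least $3/4$. Let $\mathcal N(p,k,\tau)$ be the largest median of $k_1(\tau)$ among these matrices. Both counts refer to Gaussian right hand sides.

**Corollary 4.3.** *There are absolute constants $c,C>0$ such that, for $p\ge2$, $k\ge1$ and $L\ge C\log(pk)$,*
$$c\Big(pk+\frac{k^2}L\Big)\ \le\ \mathcal N(p,k,\tau)\ \le\ C\Big(pk\log\big(2+\min\{p,k/L\}\big)+\frac{k^2}L\Big).$$
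*In particular, $\mathcal N$ has exact order $k^2/L$ if $p\log p\le k/L$, and exact order $pk$ if $k\le L$.*

**Proof.** The upper bound is Theorem 3.1 with $\eta=1/2$. Proposition 4.2 gives $\mathcal N\ge pk$. If $L$ is at most a small enough constant multiple of $k$, Theorem 4.1 with $q=1$ and $\eta=1/4$ gives $\mathcal N\ge ck^2/L$. Otherwise $k^2/L=O(pk)$. □

**Remark 4.1.** The bound of Theorem 3.1 applies to any remaining set of columns. For fixed $q$, and $C\log k\le L\le k/C$ with $C$ large, the worst-case iteration count over the same class of matrices after halving the block size from $2q$ to $q$ therefore has exact order $k^2/L$. With $L$ proportional to $\log k$, the count grows from $k$ to order $k^2/\log k$, whereas the rule of thumb predicts at most $2k$.

## 5. Deflation of converged Schur vectors

The systems of Theorem 4.1 can occur as correction equations in the two-phase strategy of [17]. Let $G$ and $Z$ be as in that theorem with $p=2q$, and list the $q$ columns of statement (b) last. Take
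$$A=\begin{bmatrix}I_p&0\\0&G\end{bmatrix},\qquad
B=\begin{bmatrix}\Theta&0\\ZD&\sigma I\end{bmatrix},\qquad
X=\begin{bmatrix}I_p\\0\end{bmatrix}.$$
Here $\Theta=\operatorname{diag}(p,p-1,\dots,1)$, $D$ is diagonal with small positive entries, and $0<\sigma<1/\|G^{-1}\|$. The dominant eigenvalues of $A^{-1}B$ are those of $\Theta$, and the range of $X$ approaches their invariant subspace as $D\to0$.

The Rayleigh quotient $X^*A^{-1}BX=\Theta$ is already in ordered Schur form. The least squares version of the first phase [17, Section 3.3] returns $X\Theta$. Without preconditioning, the correction equation thus reduces to
$$G\,dY=ZD .$$
For a small enough convergence threshold, the entries of $D$ can be chosen so that exactly the first $q$ columns pass the convergence test [17, (5.1)]. We take the last $q$ entries to be equal.

Scaling the columns changes neither the block Krylov space nor the relative residual of any column. If the converged columns are kept, block-GMRES therefore solves the correction equation to the relative tolerance $\tau$ with at most $2qk$ products. If they are deflated, it needs more than $cqk^2/L$ products. Although the residuals of the converged vectors are tiny, their directions are what makes the block solve fast. This statement concerns one correction equation, and we make no claim about the total cost of the outer iteration.

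## 6. Conclusion

We have compared block-GMRES for $p$ Gaussian columns with GMRES for a single column, for arbitrary nonsingular matrices and tolerances that are polynomially small in $n$ and $\kappa$. For bounded condition number and $p\ge2$, the worst-case cost of a single column is $pk+k^2/L$, up to a logarithmic factor in the first term. The rule that fewer columns need fewer products can thus fail by a large factor when $p$ is small compared with $k/L$. For a single remaining column, it holds up to a logarithmic factor when $p\ge k/L$.

Several questions remain open. We do not know whether the logarithmic factor in the first term of (3.1) is needed, and our examples do not test the dependence on $\kappa$. When $q$ columns remain, it is natural to expect $pk/q$ in place of $pk$, but we have not proved this. Finally, the right hand sides of actual correction equations are not Gaussian, and Theorem 3.1 does not apply to them without further assumptions.
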